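# RATES OF CONVERGENCE OF POSTERIOR DISTRIBUTIONS WITH DATA-DEPENDENT SIEVES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Shen and Wasserman (2001) bound the rate of convergence of a posterior in terms of the prior mass near the truth and the entropy of a sieve fixed before sampling. We extend their theorem to sieves chosen after seeing some or all of the data. Under a one-sided condition on likelihood ratios, the resulting rate is optimal, up to constants, for every entropy and every amount of data used. In particular, the entropy of the model can be replaced by that of the posterior itself. This gives a necessary and sufficient condition for convergence at any rate no faster than the prior mass rate.

*AMS subject classifications.* Primary 62G20; secondary 62F15.
*Key words and phrases.* Posterior contraction, metric entropy, random sieves, leave-one-out.

## 1. Introduction

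General theorems on posterior rates ask for two things. The prior must give mass about $e^{-nt_n}$ to a Kullback–Leibler ball of size $t_n$ around the truth. There must also be a sieve, outside of which the posterior is negligible, whose entropy at radius $r_n$ is of order $nr_n^2$. Shen and Wasserman (2001, Theorem 4) prove that the Hellinger rate is then $\max\{r_n,t_n^{1/2}\}$.

Ghosal, Ghosh and van der Vaart (2000) obtain the same rate without brackets. Later versions use weighted or convex covers, or abstract tests; see Walker, Lijoi and Prünster (2007), Zhang (2006), Kleijn and Zhao (2019) and Kleijn (2021). The second requirement disappears if the likelihood is tempered [Zhang (2006); Bhattacharya, Pati and Yang (2019)]. For the ordinary posterior it cannot simply be dropped [Barron, Schervish and Wasserman (1999)].

The covers in these rate theorems do not depend on the data. Yet a computed posterior often occupies a few small balls, even when the model is enormous. We ask whether such balls can serve as the sieve.

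Suppose that the posterior is carried by about $e^{H_n}$ balls of radius $r_n$, whose centers depend on all but $k_n$ of the observations. Suppose also that posterior draws do not fall far below the true density, in a sense defined in Section 2. Our main result, Theorem 3, shows that the rate is

$$\varepsilon_n=\max\Big\{r_n,\ t_n^{1/2},\ \min\big[(H_n/k_n)^{1/2},\ H_nt_n^{1/2}\big]\Big\}.\tag{1.1}$$

When $k_n$ is of order $n$, the extra condition is not needed, and $k_n=n$ gives the rate of Shen and Wasserman. When $k_n=0$, the sieve may be read off from the posterior. Each term in (1.1) is necessary.

The closest earlier results known to us use prior mass alone, but concern nonrandom sets or averages over the sample size. Martin, Hong and Walker (2012) show that the posterior avoids a nonrandom sequence of balls away from the truth. Barron (1987) controls the predictive density on average over $n$. Grünwald and van Ommen (2017) relate the cumulative risk of posterior draws to a lack of posterior concentration. For consistency, Bariletto and Walker (2025) give necessary conditions for failure, and the preprint arXiv:2612.37389 checks its sieve condition on the posterior rather than the prior. As far as we know, (1.1) is new when $k_n=o(n)$.

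Section 2 fixes notation. Section 3 bounds the loss that one observation can cause in the denominator of the posterior, and in concave modifications of it. Section 4 contains the general results. Section 5 treats regression, Section 6 proves optimality, and Section 7 discusses limitations. One lemma is proved in the Appendix.

## 2. Notation

The model is a jointly measurable family of densities $\{p_\eta;\eta\in\Omega\}$ with respect to a $\sigma$-finite measure $\lambda$, and $\pi$ is a prior on $\Omega$. Both may depend on $n$. The data $Y^n=(Y_1,\dots,Y_n)$ are i.i.d. with density $p=p_\theta$. We write $Pf=\int fp\,d\lambda$ and $P_\eta f=\int fp_\eta\,d\lambda$. The letter $C$ denotes universal constants.

Put $a_\eta=p_\eta/p$ on $\{p>0\}$, and define

$$m_n(A)=\int_A\prod_{i=1}^na_\eta(Y_i)\,d\pi(\eta),\qquad \pi(A|Y^n)=\frac{m_n(A)}{m_n(\Omega)},\qquad \hat p_n=\int p_\eta\,d\pi(\eta|Y^n).$$

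Under $\Pr$ and $E$, the data come from $p$, and $\eta,\eta_1,\eta_2,\dots$ are conditionally independent draws from the posterior. Under $E_\eta$, the value $\eta$ is fixed and the data come from $p_\eta$.

Let $h^2(q,q')=\int(\sqrt q-\sqrt{q'})^2d\lambda$ and $K(q,q')=\int q\log(q/q')\,d\lambda$. We write $h(\theta,\eta)$ for $h(p_\theta,p_\eta)$, and likewise for $K$. Recall that $h^2\le K$ and that $h^2$ is convex in each argument. The posterior *converges at rate* $\varepsilon_n$ if $\Pr\{h(\theta,\eta)>M_n\varepsilon_n\}\to0$ whenever $M_n\to\infty$.

With $S(t)=\{\eta;K(\theta,\eta)\le t\}$, our prior mass condition is

$$\pi(S(t))\ge e^{-2nt},\qquad nt\ge1.\tag{2.1}$$

If it holds for $n$, it holds for $n+1$ with the same $\pi$ and $t$.

For a density $q$, let $B(q,r)=\{\eta;h(q,p_\eta)\le r\}$. For $0\le k\le n$, a *$(k,N,r)$-sieve* is a set

$$\Omega_n=B(q_1,r)\cup\dots\cup B(q_N,r),$$

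where the densities $q_j$ depend measurably on $Y^{n-k}$. Throughout, $H=1+\log N$.

Finally, let $\Gamma(L,z)$ be the set of $\eta$ for which some rational $\sigma\in[0,1]$ satisfies

$$P(p_\eta<\sigma p)\le z,\qquad \int_{p_\eta\ge\sigma p}\frac{(p-p_\eta)^2}{p_\eta}\,d\lambda\le L\,h^2(\theta,\eta).\tag{2.2}$$

Here $0/0=0$. For $\sigma=0$, the integral is the chi-square distance $\rho_1(\theta,\eta)$ used by Shen and Wasserman. Thus (2.2) says that $\rho_1$ is comparable to $h^2$ after a set of true probability $z$ is discarded.

For $\sigma>0$, the second inequality always holds with $L=(1+\sigma^{-1/2})^2$. In particular, no upper bound on $p_\eta/p$ is involved. Taking $\sigma=1/4$ and using $P(p_\eta<p/4)\le4h^2(\theta,\eta)$ gives

$$\{\eta;h^2(\theta,\eta)\le z/4\}\subset\Gamma(9,z),\qquad \Gamma(9,1)=\Omega.\tag{2.3}$$

The functionals of measures used below, including the suprema, are continuous in total variation. They are therefore measurable functions of the data.

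## 3. Lower bounds on the denominator

We assume (2.1) throughout this section. The first lemma is the standard change of measure; compare Zhang (2006).

**LEMMA 1.** *We have $0<m_n(\Omega)<\infty$ almost surely. For every bounded measurable $g$,*

$$E\,g(\eta,Y^n)\le3nt+\log\int E_\eta e^{g(\eta,Y^n)}\,d\pi(\eta).$$

PROOF. Clearly $Em_n(\Omega)\le1$. Jensen's inequality for the prior conditioned on $S(t)$ gives

$$E\log m_n(\Omega)\ge\log\pi(S(t))-nt\ge-3nt.$$

By Fubini's theorem, $E[m_n(\Omega)e^g]\le\int E_\eta e^g\,d\pi$. Take logarithms and apply Jensen's inequality again. □

Fix $L\ge9$, $z\ge0$ and $R\ge\sqrt t$, and put

$$\Omega(R)=\{\eta;h(\theta,\eta)\le R\}\cap\Gamma(L,z+4t),\qquad \beta=R\sqrt{Lt}+z+4t.$$

Note that $\beta\le3(R\sqrt{Lt}+z)$. By (2.3), $S(t)\subset\Omega(R)$. Conditioning the prior on $\Omega(R)$ therefore preserves (2.1), and it can only increase the posterior probability of a subset of $\Omega(R)$. This reduction will let us apply the next two lemmas to any prior.

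Let $\tau=\sqrt{t/L}/R$, so that $\tau\le1/3$. Define $f_\eta=1/\max(a_\eta,\tau)$ on $\{p>0\}$ and $f_\eta=0$ elsewhere. Put

$$w_\eta=a_\eta f_\eta=\min(1,a_\eta/\tau),\qquad \bar f_\eta=\frac1n\sum_{i=1}^nf_\eta(Y_i).$$

**LEMMA 2.** *Suppose that $\pi(\Omega(R))=1$. Then $P(1-w_\eta)\le3\beta$ for every $\eta\in\Omega(R)$, and $E(\bar f_\eta-1)_+\le5\beta$.*

PROOF. Fix $\eta\in\Omega(R)$, and let $A=\{p_\eta<\sigma p\}$ be its discarded set in (2.2). Thus $P(A)\le z+4t$. Where $a_\eta<\tau$, we have $(1-a_\eta)^2/a_\eta\ge4/(9\tau)$. Since $\tau LR^2=R\sqrt{Lt}$,

$$P(1-w_\eta)\le P(a_\eta<\tau)\le P(A)+\tfrac94\tau LR^2\le3\beta.$$

On $A^c$ use $|f_\eta-1|\le|p/p_\eta-1|$, and on $A$ use $a_\eta(f_\eta-1)^2\le a_\eta f_\eta^2\le1/\tau$. This gives

$$P_\eta(f_\eta-1)^2\le LR^2+P(A)/\tau\le\beta/\tau.$$

Also $P_\eta f_\eta=Pw_\eta\le1$ and $|\tau(f_\eta-1)|\le1$. From $e^x\le1+x+x^2$ for $|x|\le1$, we get $P_\eta e^{\tau(f_\eta-1)}\le e^{\tau\beta}$. Hence

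$$E_\eta\exp\{n\tau(\bar f_\eta-1)_+\}\le2e^{n\tau\beta}.$$

Lemma 1 and $nt\ge1$ now give $E(\bar f_\eta-1)_+\le4t/\tau+\beta\le5\beta$. □

Call a functional $Z$ of finite measures on $\Omega$ *admissible* if $Z(c\mu)=cZ(\mu)$ for $c\ge0$, $Z(\mu)\ge\mu(\Omega)$, and

$$Z(\mu)+Z(\nu)\le Z(\mu+\nu)\le Z(\mu)+2\nu(\Omega).\tag{3.1}$$

Such a functional is concave and increasing. The total mass is admissible, and in that case $Z(m_n)$ is the usual denominator.

The next proof starts from the harmonic mean formula for leave-one-out predictive densities [Gelfand and Dey (1994)]. Concavity turns that formula into an inequality for every admissible $Z$.

**LEMMA 3.** *Suppose that $\pi(\Omega(R))=1$. Let $Z$ be admissible and let $\Lambda=Z(m_n)/Z(m_{n-1})$. Then*

$$1-E\Lambda\le2(1-E\sqrt\Lambda)\le28\beta.$$

*In particular, $Eh^2(p,\hat p_{n-1})\le28\beta$.*

PROOF. Write $g\mu$ for the measure with density $\eta\mapsto g_\eta$ with respect to $\mu$. By (3.1),

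$$\frac1n\sum_{i=1}^nZ(f(Y_i)m_n)\le Z(\bar fm_n)\le Z(m_n)+2\int(\bar f_\eta-1)_+\,dm_n(\eta).$$

Divide by $Z(m_n)\ge m_n(\Omega)$ and take expectations. By exchangeability, the $n$ terms on the left have the same expectation. Moreover $f(Y_n)m_n=w(Y_n)m_{n-1}$. Lemma 2 therefore gives

$$E(W/\Lambda)\le1+10\beta,\qquad\text{where}\quad W=\frac{Z(w(Y_n)m_{n-1})}{Z(m_{n-1})}\in[0,1].$$

By (3.1) again,

$$1-W\le2\int(1-w_\eta(Y_n))\,d\pi(\eta|Y^{n-1}).$$

Since $Y_n$ is independent of $Y^{n-1}$, Lemma 2 gives $EW\ge1-6\beta$. The inequality $1/x\ge3-2\sqrt x$ implies $W/\Lambda\ge3W-2\sqrt\Lambda$. Consequently

$$1+10\beta\ge3-18\beta-2E\sqrt\Lambda.$$

This is the second inequality of the lemma. The first follows from $\Lambda\ge2\sqrt\Lambda-1$.

For the total mass, $\Lambda=\hat p_{n-1}(Y_n)/p(Y_n)$, and so $2(1-E\sqrt\Lambda)=Eh^2(p,\hat p_{n-1})$. □

## 4. General results

We first bound the posterior simultaneously over all sets that are separated from the truth. We then turn to sieves.

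### 4.1. Separated sets

Call a measurable set $A\subset\Omega$ *$\delta$-separated* if $h(p,\int p_\eta\,d\nu(\eta))\ge\delta$ for every probability measure $\nu$ on $A$. Classical tests control one such set at a time. The next theorem controls all of them together, with no entropy condition. Its use of the predictive density of a set follows Walker (2004).

**THEOREM 1.** *Assume (2.1). Let $L\ge9$, $z\ge0$, $R\ge\sqrt t$, $\delta>0$ and $0<s\le1$. Then*

$$E\sup\sum_j\pi(A_j|Y^n)^{1+s}\le C\,\frac{R\sqrt{Lt}+z}{s\,\delta^2},$$

*where the supremum is over all finite families of disjoint $\delta$-separated subsets of $\Omega(R)$.*

PROOF. By the reduction in Section 3, we may assume that $\pi(\Omega(R))=1$. With the same supremum, define

$$G(\mu)=\sup\sum_j\mu(A_j)^{1+s}\mu(\Omega)^{-s},\qquad Z(\mu)=\tfrac32\mu(\Omega)-\tfrac12G(\mu),$$

where $G(0)=0$.

We first check that $Z$ is admissible. Clearly $0\le G(\mu)\le\mu(\Omega)$. The function $(x,y)\mapsto x^{1+s}y^{-s}$ is convex and homogeneous of degree one, so $G$ is subadditive. Also, for $\mu\ne0$,

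$$G(\mu+\nu)\ge G(\mu)\{1+\nu(\Omega)/\mu(\Omega)\}^{-s}\ge G(\mu)-\nu(\Omega).$$

These facts give (3.1) and $Z(\mu)\ge\mu(\Omega)$.

Now fix $Y^n$. Let $\mu=\pi(\cdot|Y^n)$ and $\Lambda=Z(m_{n+1})/Z(m_n)$, where $Y_{n+1}$ is a further observation from $p$. Take a family $(A_j)$ as in the theorem, omit its $\mu$-null members, and put

$$v_j=\mu(A_j),\qquad q_j=v_j^{-1}\int_{A_j}p_\eta\,d\mu(\eta).$$

Since $Z$ is homogeneous and nonnegative,

$$Z(\mu)\,E(\Lambda|Y^n)\le\int Z(p_\cdot(y)\mu)\,d\lambda(y)\le\frac32-\frac12\sum_jv_j^{1+s}\int q_j^{1+s}\hat p_n^{-s}\,d\lambda.$$

By $e^x\ge1+x$, separation and the triangle inequality,

$$\int q_j^{1+s}\hat p_n^{-s}\,d\lambda\ge1+sK(q_j,\hat p_n)\ge1+sh^2(q_j,\hat p_n)\ge1+s\{\delta^2/2-h^2(p,\hat p_n)\}.$$

Insert this bound and optimize over the family. We obtain

$$Z(\mu)\,E(\Lambda|Y^n)\le Z(\mu)-\frac{s\delta^2}4G(\mu)+\frac12h^2(p,\hat p_n).$$

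As $1\le Z(\mu)\le3/2$, it follows that

$$\frac{s\delta^2}6EG(\mu)\le1-E\Lambda+\frac12Eh^2(p,\hat p_n)\le42\beta.$$

The last step is Lemma 3 with $n+1$ in place of $n$. □

Call a ball $B(q,r)$ *$u$-misplaced* if $h(p,q)\ge\max(2r,u)$.

**THEOREM 2.** *Assume (2.1). For $L\ge9$, $z\ge0$, $u>0$ and $N\ge1$,*

$$E\sup\pi\Big(\bigcup_jB_j\,\Big|\,Y^n\Big)\le C\Big\{H\Big(\frac{\sqrt{Lt}}u+\frac z{u^2}\Big)\Big\}^{1/2}+\Pr\{\eta\notin\Gamma(L,z)\}.\tag{4.1}$$

*The supremum is over all collections of at most $N$ $u$-misplaced balls, with arbitrary centers and radii.*

PROOF. The bound is trivial if $u<\sqrt t$. Otherwise, let $R_l=2^{l+2}u$ for $l\ge0$. Consider those balls of a collection whose centers satisfy $2^lu\le h(p,q)<2^{l+1}u$. They lie within distance $R_l$ of $p$. By the convexity of $h^2$, each of them is $R_l/8$-separated.

Intersect these balls with $\Gamma(L,z)$, make them disjoint, and call their posterior probabilities $v_j$. With $s=1/H$, Hölder's inequality gives

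$$\sum_jv_j\le N^{s/(1+s)}\Big(\sum_jv_j^{1+s}\Big)^{1/(1+s)}\le e\Big(\sum_jv_j^{1+s}\Big)^{1/2}.$$

By Theorem 1, the expected supremum of the right side is at most

$$C\{H(\sqrt{Lt}/R_l+z/R_l^2)\}^{1/2}.$$

Sum over $l$ and add the posterior probability of $\Gamma(L,z)^c$. □

### 4.2. Data-dependent sieves

When some observations are withheld from the sieve, two more bounds are available.

**LEMMA 4.** *Assume (2.1). Let $\Omega_n$ be a $(k,N,r)$-sieve with $k\ge1$. Let $R\ge\max(16r,\sqrt t)$ and $F=\{\eta\in\Omega_n;R/2<h(\theta,\eta)\le R\}$. Then, for $L\ge9$ and $z\ge0$,*

$$\Pr\{\eta\in F\}\le\frac CR\Big(\frac{H+nt}k\Big)^{1/2},\tag{4.2}$$

$$\Pr\{\eta\in F\cap\Gamma(L,z)\}\le\frac CR\Big(\frac Hk+R\sqrt{Lt}+z\Big)^{1/2}.\tag{4.3}$$

The proof is in the Appendix. We can now state the main result. Fractions with denominator $k=0$ are taken to be infinite.

**THEOREM 3.** *Assume (2.1). Let $\Omega_n$ be a $(k,N,r)$-sieve, let $L\ge9$ and $z\ge0$, and define*

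$$\varepsilon^2=r^2+\min\Big\{\frac{H+nt}k,\ \ \frac Hk+t+z,\ \ H^2t+Hz\Big\}.\tag{4.4}$$

*Then, for every $M\ge8$,*

$$\Pr\{h(\theta,\eta)>M\varepsilon\}\le\frac{CL^{1/4}}{M^{1/2}}+\Pr\{\eta\notin\Omega_n\}+\Pr\{\eta\notin\Gamma(L,z)\}.$$

*In particular, let $L$ be fixed and let $k,N,r,t,z$ depend on $n$. If the posterior probability of $\Omega_n\cap\Gamma(L,z_n)$ tends to one in probability, then the posterior converges at rate (4.4). If also $z_n=O(t_n)$, it converges at rate (1.1).*

PROOF. Suppose that the minimum in (4.4) is attained by the first or second entry. Then $\varepsilon\ge\max(r,\sqrt t)$, so Lemma 4 applies with $R=2^lM\varepsilon$ for every $l\ge1$. In the first case, (4.2) is at most $C/(2^lM)$. In the second, (4.3) is at most $CL^{1/4}(2^lM)^{-1/2}$. Summing over $l$ proves the bound.

Suppose that the minimum is attained by the third entry. If a ball of the sieve contains a point with $h(\theta,\eta)>M\varepsilon$, then its center is more than $(M-1)\varepsilon$ from $p$. The ball is therefore $u$-misplaced with $u=M\varepsilon/2$. Since $H\sqrt t\le\varepsilon$ and $Hz\le\varepsilon^2$, Theorem 2 proves the bound. The last two assertions follow directly. □

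REMARK. By (2.3), the choice $z=1$ is always available, so the first entry of (4.4) needs no condition on likelihood ratios. That entry amounts to ordinary sample splitting, and it gives nothing once $k\le nt$. The other two entries are the new part of the theorem.

REMARK. The rate in Theorem 4 of Shen and Wasserman is the case $k=n$, $z=1$. Their entropy integral supplies a cover by balls of radius $O(r_n)$ with $H_n=O(1+nr_n^2)$. Their tail and prior mass conditions make the posterior probability of this cover tend to one, as in their proof. Condition (2.1) holds with $t$ a multiple of $\max\{r_n^2,t_n\}$.

### 4.3. Sieves drawn from the posterior

A natural choice of centers is a sample from the posterior. The entropy rate is then replaced by a nearest neighbor distance.

**THEOREM 4.** (i) *Under the assumptions of Theorem 2,*

$$\Pr\Big\{h(\theta,\eta)>3\min_{j\le N}h(\eta,\eta_j)+u\Big\}$$

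*is at most the right side of (4.1).*

(ii) *Assume (2.1) with $t=t_n$, and let $\varepsilon_n\ge t_n^{1/2}$. The posterior converges at rate $\varepsilon_n$ if and only if, for every $M_n\to\infty$,*

$$\Pr\{h(\eta,\eta_1)>M_n\varepsilon_n\}\to0\qquad\text{and}\qquad\Pr\{\eta\notin\Gamma(M_n,M_n\varepsilon_n^2)\}\to0.\tag{4.5}$$

PROOF. (i) Let $d_j=h(\theta,\eta_j)$. If $h(\theta,\eta)>3h(\eta,\eta_j)+u$, then $d_j>2h(\eta,\eta_j)+u$. Hence $\eta$ lies in the $u$-misplaced ball $B(p_{\eta_j},d_j/2)$. Condition on $Y^n,\eta_1,\dots,\eta_N$ and apply Theorem 2.

(ii) Necessity follows from the triangle inequality and (2.3). For sufficiency, let $M_n\to\infty$. Apply (i) with $N=1$, $L=M_n$, $z=M_n\varepsilon_n^2$ and $u=M_n\varepsilon_n$. The right side of (4.1) tends to zero. With the first part of (4.5), this gives $\Pr\{h(\theta,\eta)>4M_n\varepsilon_n\}\to0$. □

### 4.4. Discussion

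The second condition in (4.5) is automatic if $\rho_1\le Lh^2$ on the model. It also holds if $p$ is bounded and the posterior draws are bounded away from zero in probability. In either case, a posterior satisfying (2.1) converges at a rate $\varepsilon_n\ge t_n^{1/2}$ exactly when two of its draws are within $O_P(\varepsilon_n)$ of each other. Entropy and tail conditions are then only a means of making the posterior concentrate. Prior mass alone ensures that it concentrates in the right place.

## 5. Example 1: Regression

Let $Y_i=\theta(X_i)+e_i$, where the $X_i$ are uniform on $[0,1]$, the $e_i$ are standard normal, and all are independent. Shen and Wasserman treat a Sobolev ball by computing its entropy. Here we allow any prior on $C[0,1]$.

Write $\|\cdot\|$ for the $L_2$ norm and $\Delta=\eta-\theta$. Direct calculation gives

$$K(\theta,\eta)=\tfrac12\|\Delta\|^2,\qquad h^2(\theta,\eta)=2\int(1-e^{-\Delta^2/8})\,dx,\qquad\rho_1(\theta,\eta)=\int(e^{\Delta^2}-1)\,dx.$$

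Thus Hellinger distance is always at most half the $L_2$ distance. If $|\theta|$ and $|\eta|$ are bounded by $B$, then

$$h^2(\theta,\eta)\ge\tfrac14e^{-B^2/2}\|\Delta\|^2,\qquad\rho_1(\theta,\eta)\le e^{4B^2}\|\Delta\|^2,$$

so $\eta\in\Gamma(9e^{9B^2/2},0)$.

Suppose that $\|\theta\|_\infty\le B$, that $\Pr\{\|\eta\|_\infty>B\}\to0$, and that $\pi(\|\eta-\theta\|^2\le2t_n)\ge e^{-2nt_n}$ with $nt_n\ge1$. For any sequence $N_n$, Theorem 4(i) gives

$$\|\eta-\theta\|\le3e^{B^2/4}\min_{j\le N_n}\|\eta-\eta_j\|+O_P\big(t_n^{1/2}(1+\log N_n)\big).$$

No smoothness class or entropy bound is assumed, and the nearest neighbor distance can be computed from posterior output. Using polynomially many draws costs only a factor $\log n$ in the second term.

## 6. Example 2: Many coins

We now show that (1.1) cannot be improved, even when all likelihood ratios lie in $[1/2,3/2]$. The construction is a version of the random energy model of Derrida (1981), tuned close to its freezing point.

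Let $\lambda$ be fair coin tossing measure on $\{-1,1\}^{\mathbb N}$, and let $p_\theta=1$. The other parameters are pairs $(b,j)$, with $0<b\le1/2$, $j\ge1$ and density $1+by_j$. For such a pair $\eta$,

$$b^2/4\le h^2(\theta,\eta)\le K(\theta,\eta)\le b^2.$$

Moreover $\Gamma(9,0)=\Omega$.

**THEOREM 5.** *Let $k_n,N_n,r_n,t_n$ be any sequences with $nt_n\ge\log n$, and let $\varepsilon_n$ be given by (1.1). Let $0<b_n\le1/2$ and $b_n=o(\varepsilon_n)$. For large $n$ there are priors satisfying (2.1), and $(k_n,N_n,r_n)$-sieves $\Omega_n$, such that*

$$\Pr\{\eta\in\Omega_n\}\to1\qquad\text{and}\qquad\Pr\{h(\theta,\eta)\ge b_n/2\}\to1.$$

PROOF. We drop the subscript $n$ and treat separately the values of $n$ that fall in each case. If $b^2\le t$, put all the prior mass at $(b,1)$ and center the sieve there.

Assume from now on that $b^2>t$. Choose $\omega\to\infty$ with $1\le\omega\le\log n$. Along the indices where also $b>r$, the assumption $b=o(\varepsilon)$ gives $kb^2+b/\sqrt t=o(H)$. There we let $\omega$ grow so slowly that

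$$kb^2+\omega b/\sqrt t=o(H).\tag{6.1}$$

*The prior.* Let $T_j$ be the number of observations whose $j$th coordinate is $1$. The $T_j$ are independent $\mathrm{Bin}(n,1/2)$ variables. The likelihood ratio of $(b,j)$ is $\ell(T_j)$, where $\ell(x)=(1+b)^x(1-b)^{n-x}$. Let $\Phi$ be the distribution function of $\mathrm{Bin}(n,(1+b)/2)$, so that

$$E[\ell(T_j)I(T_j\le x)]=\Phi(x).$$

Set

$$\delta=\sqrt t/2,\qquad u=\lfloor n(1+b-\delta)/2\rfloor,\qquad J=\lceil\omega\ell(u)/\Phi(u)\rceil.$$

Since $\Phi(u)\le\ell(u)$, we have $J\le2\omega\ell(u)/\Phi(u)$. Give mass $e^{-2nt}$ to $\theta$, and spread the rest evenly over $(b,1),\dots,(b,J)$. Then (2.1) holds.

*The posterior leaves the truth.* A $\mathrm{Bin}(n,\alpha)$ variable equals $u$ with probability at least $e^{-n\kappa}/(n+1)$. Here $\kappa$ is the Kullback–Leibler divergence between the Bernoulli laws with means $u/n$ and $\alpha$, and $\kappa\le(u/n-\alpha)^2/\{\alpha(1-\alpha)\}$. With $\alpha=(1+b)/2$, this gives $\kappa\le\frac{16}3(\sqrt t/4+1/n)^2$. Hence, for large $n$,

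$$\Phi(u)\ge e^{-nt/2}/(n+1).\tag{6.2}$$

Let $U=\sum_{j\le J}\ell(T_j)I(T_j\le u)$. Then $EU=J\Phi(u)$ and

$$\operatorname{Var}U\le\ell(u)EU\le(EU)^2/\omega.$$

So $U\ge J\Phi(u)/2$ with probability tending to one. On that event, the posterior probability of $\theta$ is at most $C(n+1)e^{-3nt/2}$, which tends to zero. This proves the second assertion. If $b\le r$, the ball $B(p,r)$ serves as the sieve, so we may now assume (6.1).

*The posterior occupies few points.* Let $i=\lceil\omega/\delta\rceil$ and $A=\{j\le J;T_j>u-i\}$. For $1\le x\le u$, the ratio of the $\mathrm{Bin}(n,(1+b)/2)$ probabilities at $x-1$ and $x$ is at most

$$\frac{1+b-\delta}{1-b+\delta}\cdot\frac{1-b}{1+b}\le e^{-2\delta}.$$

Hence $\Phi(u-i)\le e^{-2\omega}\Phi(u)$. By Markov's inequality and the lower bound on $U$, the posterior probability of $\{(b,j);j\in A\}$ tends to one in probability.

For $x\ge n(1+b/4)/2$, the ratio of the $\mathrm{Bin}(n,1/2)$ probabilities at $x+1$ and $x$ is at most $e^{-b/2}$. Put $l=\lceil2/b\rceil\le i$. Since $nb^2\to\infty$, eventually $u-l\ge n(1+b/4)/2$. Therefore $\Pr(T_1>u)\le e^{-1}\Pr(T_1>u-l)$, and

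$$E|A|\le2J\Pr(u-i<T_1\le u)\le\frac{2J\Phi(u)}{\ell(u-i)}\le4\omega e^{3bi}=:Q.$$

Note that $Q\to\infty$ and $\log Q\le C\omega b/\sqrt t=o(H)$. If $k=0$, put $A'=A$.

*Withholding $k\ge1$ observations.* We have $\log\ell(u)\le nb^2$, so (6.2) gives $\log J\le Cnb^2$. By Hoeffding's inequality, there is a constant $C_0$ such that $\max_{j\le J}T_j\le n(1/2+C_0b)$ with probability tending to one.

Let $T_j'$ be the contribution of the last $k$ observations to $T_j$, and put

$$v=\min\big\{k,\ k(1/2+C_0b)+\sqrt{k\log Q}\big\},\qquad A'=\{j\le J;\ T_j-T_j'>u-i-v\}.$$

The set $A'$ depends only on $Y^{n-k}$. The inequality of Hoeffding (1963) for sampling without replacement gives

$$\Pr(T_j'>kT_j/n+x\,|\,T_j)\le e^{-2x^2/k},\qquad x>0.$$

Thus the expected number of $j\in A$ with $T_j\le n(1/2+C_0b)$ and $T_j'>v$ is at most $1/Q$. It follows that $\Pr(A\subset A')\to1$.

Conversely, $j\in A'$ and $T_j'\ge v$ imply $j\in A$. By independence, $E|A'|\Pr(T_1'\ge v)\le Q$. We now use the standard binomial estimate

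$$\Pr(T_1'\ge v)\ge\exp\{-C[1+(v-k/2)^2/k]\},\qquad k/2\le v\le k.$$

It gives $E|A'|\le\exp\{C(kb^2+\log Q)\}$, which is $e^{o(H)}$ by (6.1).

For every $k$, therefore, $A\subset A'$ and $|A'|\le N$ with probability tending to one. Take as centers the pairs $(b,j)$ for the first $N$ elements $j$ of $A'$, adding arbitrary centers if there are fewer. □

REMARK. Some restriction such as (2.2) is necessary when $k=0$. Let $\mathbb F$ be a finite field with $q\ge n^3$ elements, and let $P_\theta$ be uniform on $\mathbb F^2$. Give $\theta$ prior mass $n^{-2}$. Spread the rest evenly over the uniform distributions on the graphs of the $q^n$ polynomials of degree less than $n$. Then (2.1) holds with $t=(\log n)/n$.

With probability tending to one, the first coordinates of the observations are distinct. Exactly one polynomial then fits the data. Its likelihood ratio is $q^n$, so its posterior probability is $1-n^{-2}$. Thus a sieve with $N=1$ and $r=0$ carries the posterior, although its squared distance from the truth is $2-2q^{-1/2}$. In particular, the second condition in (4.5) cannot be omitted.

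## 7. Discussion

With a nonrandom sieve, entropy $H$ contributes $(H/n)^{1/2}$ to the rate. With a sieve chosen from the full sample, it contributes $Ht_n^{1/2}$. Theorems 3 and 5 determine the whole transition between these cases when $z_n=O(t_n)$ and $nt_n\ge\log n$. Optimality here is over priors that may depend on $n$. For nonrandom sieves we recover the known rate, which Theorem 5 shows to be unimprovable in this sense.

Our bounds give convergence in probability, and not the exponential posterior tails available under the hypotheses of Shen and Wasserman. The sieve can be checked from the posterior, but $t_n$ still depends on the unknown $\theta$. Finally, we do not know whether the dependence on $z$ in (4.4) is optimal when $z$ is much larger than $t$.

## APPENDIX: TECHNICAL PROOFS

PROOF OF LEMMA 4. For $\eta\in F$, let $q$ be the first center of the sieve within distance $r$ of $p_\eta$. Then $7R/16\le h(p,q)\le2R$. Let $\phi=\min(\sqrt{q/p},2)$, with $\phi=2$ where $p=0$. This is a variant of the tests between Hellinger balls due to Le Cam and Birgé; see Birgé (2013).

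With $q/\phi=0$ where $q=0$, we have the pointwise inequalities

$$\phi p_\eta+q/\phi\ge2\sqrt{qp_\eta},\qquad\phi p+q/\phi\le2\sqrt{pq}+\tfrac12(\sqrt q-\sqrt p)^2.$$

Subtracting and integrating gives

$$P_\eta\phi-P\phi\ge\tfrac12h^2(p,q)-h^2(q,p_\eta)\ge R^2/12.\tag{A.1}$$

Also $|\phi-1|\le1$ and $P(\phi-1)^2\le h^2(p,q)\le4R^2$. Hence

$$P_\eta(\phi-1)^2\le2P(\phi-1)^2+2h^2(\theta,\eta)\le10R^2.$$

Put $g_\eta=P_\eta\phi-\phi$ for $\eta\in F$, and $g_\eta=0$ otherwise. This function depends on the data only through $Y^{n-k}$, and

$$|g_\eta|\le2,\qquad P_\eta g_\eta=0,\qquad P_\eta g_\eta^2\le10R^2.\tag{A.2}$$

Let a bar denote the average over the last $k$ observations. By (A.1),

$$\frac{R^2}{12}I(\eta\in F)\le\bar g_\eta+\max_j|\bar\phi_j-P\phi_j|,$$

where $\phi_j$ runs over the functions attached to the centers within $2R$ of $p$, and an empty maximum is zero. Apply Bernstein's inequality and a union bound, conditionally on $Y^{n-k}$. This gives

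$$\frac{R^2}{12}\Pr\{\eta\in F\}\le E\bar g_\eta+C\big(R\sqrt{H/k}+H/k\big).\tag{A.3}$$

To prove (4.2), let $0<\alpha\le1/2$. By (A.2), $E_\eta e^{\alpha k\bar g_\eta}\le e^{10k\alpha^2R^2}$. Lemma 1 then gives

$$E\bar g_\eta\le\inf_{0<\alpha\le1/2}\Big\{\frac{3nt}{\alpha k}+10\alpha R^2\Big\}\le C\big(R\sqrt{nt/k}+nt/k\big).$$

Insert this in (A.3). A probability bounded by $C(\sqrt x+x)$ is also bounded by a constant times $\sqrt x$, so (4.2) follows.

To prove (4.3), we may assume that $\pi(\Omega(R))=1$, by the reduction in Section 3. Fix $i>n-k$. Let $\nu$ be the posterior given all observations except $Y_i$, and let $\hat p=\int p_\eta\,d\nu$. Define

$$\psi=\frac1{\hat p}\int g_\eta p_\eta\,d\nu(\eta),$$

with $\psi=0$ where $\hat p=0$. The function $\psi$ does not depend on $Y_i$, and Bayes' theorem gives $E[g_\eta(Y_i)|Y^n]=\psi(Y_i)$. By (A.2) and Jensen's inequality,

$$|\psi|\le2,\qquad\int\psi\hat p\,d\lambda=0,\qquad\int\psi^2\hat p\,d\lambda\le10R^2.$$

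Consequently

$$P\psi=\int\psi\big\{2\sqrt{\hat p}\,(\sqrt p-\sqrt{\hat p})+(\sqrt p-\sqrt{\hat p})^2\big\}\,d\lambda\le2\sqrt{10}\,R\,h(p,\hat p)+2h^2(p,\hat p).$$

Since $\hat p$ has the law of $\hat p_{n-1}$, Lemma 3 gives $E\bar g_\eta\le C(R\sqrt\beta+\beta)$. Inserting this in (A.3) and arguing as before proves (4.3). □
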